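# Transitions toward the GUE: Guhr's Integral Representation from the Resolvent Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix from the Gaussian Unitary Ensemble is added to an arbitrary, independent Hermitian random matrix. Guhr expressed the $k$-level correlations of the sum as a $2k$-fold integral over the generating function of the initial ensemble. We give an elementary proof, for every matrix size and every $k$, and obtain the generating function with all its boundary terms. The proof rests on the resolvent identity and on a pairwise cancellation in a determinant. It uses no anticommuting variables, group integrals or joint eigenvalue densities. The diffusion equations of the three symmetry classes follow by direct differentiation. Under a convergence and growth condition on the initial ensemble, the representation passes to the unfolded scale. If the limit is also translation invariant, the two level function becomes a double integral. These conditions are verified for independent levels whose unfolded density is even, uniformly bounded and tends to one.

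## 1 Introduction

When a chaotic perturbation is switched on in a quantum system, the levels start to repel, and the statistics of the unperturbed spectrum are gradually lost. If the perturbation breaks time reversal invariance, it is modeled by a matrix from the Gaussian Unitary Ensemble (GUE). The unperturbed spectrum depends on the system, so one wants a formula that accepts any initial ensemble. Guhr [1] found such a formula: all correlations are Gaussian integrals of an averaged ratio of characteristic polynomials of the initial matrix. His derivation maps the GUE onto supermatrices and applies the supersymmetric Harish-Chandra–Itzykson–Zuber integral. Diagonalizing the supermatrices creates boundary terms, which were later determined in full by Kieburg [2].

There are shorter routes without supersymmetry. Brézin and Hikami [3] and Johansson [4] compute the joint density of all eigenvalues from the ordinary Harish-Chandra–Itzykson–Zuber integral, and then integrate out all but $k$ of them. Kunz and Shapiro [5] treated the Poisson initial condition in this way and recovered a result of Pandey [6]. Katori and Tanemura [7] start from the description of the eigenvalues as non-colliding Brownian motions. Each of these arguments first needs the law of the whole spectrum.

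Here we show that this law is not needed. For one divided difference $L(a,b)$ of the characteristic polynomial, the matrix gradient is a function of $a$ times a commuting function of $b$. Consequently, all cross terms cancel when the matrix Laplacian acts on $\det[L(a_p,b_q)]$. What remains is a flat heat equation in $2k$ variables, and Guhr's integral is its solution.

Several ingredients are known. Exchanging matrix diffusion for diffusion in the spectral parameters is the theme of Ref. [1]. Blaizot, Grela, Nowak and Warchoł [8] did this for one characteristic polynomial and for its inverse. Grela [9] did it for one ratio, with auxiliary Grassmann variables. Determinantal formulae for averaged ratios are due to Fyodorov and Strahov [10] and were extended to polynomial ensembles in Ref. [11]. Borodin, Olshanski and Strahov [12] use essentially the determinant above, and they extract correlation functions from such formulae by residues. Lagrange polynomials play a similar role in Ref. [7]. Our contribution is the direct cancellation in Sections 3.1 and 3.2, which we have not found in the literature, and the proof built on it.

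Section 2 contains the model and the theorem. The complete proof occupies Sections 3.1 to 3.4, and the rest of Section 3 treats the unfolded scale. The diffusion equations are derived in Section 4 and the Poisson case in Section 5. Section 6 is a summary. One calculation is deferred to the Appendix.

## 2 Model and Integral Representation

We define the observables in Section 2.1 and the kernels in Section 2.2. The theorem is stated in Section 2.3.

### 2.1 Ensemble and Observables

Let $E$ run through a basis of the Hermitian $N\times N$ matrices that is orthonormal for $\operatorname{tr}XY$. We consider

$$
H=H^{(0)}+\sqrt t\,V,\qquad V=\sum_E V_E\,E, \tag{2.1}
$$

where the $V_E$ are independent standard Gaussians. The Hermitian matrix $H^{(0)}$ is independent of $V$ and otherwise arbitrary. It need not have a density, moments or a simple spectrum. The transition parameter $\alpha$ of Ref. [1] is given by $t=\alpha^2/2$.

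Let $h_1,\dots,h_N$ be the eigenvalues of $H$, and let brackets denote averages. The correlation functions are defined by

$$
\Big\langle\sum_{n_1,\dots,n_k\ \text{distinct}}f(h_{n_1},\dots,h_{n_k})\Big\rangle=\int_{\mathbb R^k}f(x)R_k(x,t)\,dx . \tag{2.2}
$$

As in Ref. [1], terms containing $\delta(x_p-x_q)$ are thus left out. With $\chi(z)=\det(z-H)$, the generating function is

$$
Z_k(a,b,t)=\Big\langle\prod_{p=1}^k\frac{\chi(b_p)}{\chi(a_p)}\Big\rangle,\qquad a_p\in\mathbb C\setminus\mathbb R,\quad b_p\in\mathbb C . \tag{2.3}
$$

Its value at $t=0$ is denoted by $Z_k^{(0)}(a,b)$. Differentiating once in each $b_p$ at $b=a$ gives the averaged product of $k$ traced Green functions, real parts included.

### 2.2 Kernels

The basic quantity is

$$
L(a,b,H)=\frac1{b-a}\left(\frac{\chi(b)}{\chi(a)}-1\right). \tag{2.4}
$$

Since $\chi(b)/\chi(a)=\prod_n\big(1+(b-a)/(a-h_n)\big)$, it is a polynomial in $b$, and

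$$
|L(a,b,H)|\le C_{N,c}\,(1+|a-b|)^{N-1}\qquad\text{for }|\operatorname{Im}a|\ge c>0, \tag{2.5}
$$

uniformly in $H$. Moreover, $L$ is a polynomial in $(a,b,H)$ divided by $\chi(a)$, and $|\chi(a)|\ge c^N$. Hence all its derivatives grow at most polynomially. These bounds justify the Gaussian integrations by parts and the contour shifts at finite $N$.

We also need the determinants

$$
B_k(a,b)=\det\Big[\frac1{a_p-b_q}\Big]_{p,q=1}^k,\qquad
\Lambda_k(a,b)=\Big\langle\det\big[L(a_p,b_q,H^{(0)})\big]_{p,q=1}^k\Big\rangle \tag{2.6}
$$

and the Gaussian kernel

$$
G_t(u,v|a,b)=\prod_{p=1}^k g_t(u_p-a_p)\,g_t(v_p+ib_p),\qquad g_t(z)=\frac{e^{-z^2/2t}}{\sqrt{2\pi t}} . \tag{2.7}
$$

The variable $v$ is always integrated over $\mathbb R^k$. The symbol $\oint$ means that each variable runs along the positively oriented boundary of a strip $|\operatorname{Im}u|<c$.

### 2.3 Statement

**Theorem.** *Let $N,k\ge1$ and $t>0$, and let $H^{(0)}$ be as in Section 2.1. If $a_p\ne b_q$ for all $p,q$, then*

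$$
B_k(a,b)\,Z_k(a,b,t)=\int dv\int du\;G_t(u,v|a,b)\,\Big\langle\det\Big[\frac1{a_p-b_q}-L(u_p,iv_q,H^{(0)})\Big]\Big\rangle, \tag{2.8}
$$

*where $u_p$ runs along any horizontal line in the half plane containing $a_p$. The correlation functions exist and are given by*

$$
R_k(x,t)=\frac1{(2\pi i)^k}\int dv\oint du\;G_t(u,v|x,x)\,\Lambda_k(u,iv) \tag{2.9}
$$

*and by*

$$
R_k(x,t)=\frac{(-1)^k}{(2\pi i)^k}\int dv\oint du\;G_t(u,v|x,x)\,B_k(u,iv)\,Z_k^{(0)}(u,iv). \tag{2.10}
$$

*The integrals (2.8) and (2.9) converge absolutely, the latter for every $c>0$. In (2.10), the $u$ integration is done first, with any $0<c<\min_q|v_q|$.*

In the notation of Ref. [1], $u_p=s_{p1}$ and $v_p=s_{p2}$. As $c\to0$, the operation $(2\pi i)^{-k}\oint$ becomes $\pi^{-k}$ times integration against the combination of boundary values called $\Im Z_k^{(0)}$ there. Thus (2.10) is Guhr's representation [1, (3.18)] of the level correlations.

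If only the ratio of characteristic polynomials is kept in each entry of (2.8), the average becomes $B_kZ_k^{(0)}$, which gives the integral in [1, (3.16)]. The other terms are the boundary contributions. Ref. [1] notes that its own treatment of them is incomplete for the real parts. Equation (2.8) contains all of them.

## 3 Application of the Resolvent Identity

We differentiate $L$ in Section 3.1 and its determinants in Section 3.2. The GUE average is taken in Section 3.3, and the correlations are read off in Section 3.4. Sections 3.5 and 3.6 concern infinitely many levels.

### 3.1 A Single Ratio

Let $\partial_E$ be the derivative with respect to $H$ in the direction $E$, and put $\Delta=\sum_E\partial_E^2$. Completeness of the basis gives, for all complex matrices $X,Y$,

$$
\sum_E\operatorname{tr}(XE)\operatorname{tr}(YE)=\operatorname{tr}XY,\qquad
\sum_E\operatorname{tr}(XEYE)=\operatorname{tr}X\operatorname{tr}Y . \tag{3.1}
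$$

Write $T_z=(z-H)^{-1}$ and $Q=\chi(b)/\chi(a)$. By continuity, we may assume that $b$ differs from $a$ and from the eigenvalues. We have $\partial_ET_z=T_zET_z$ and $\partial_EQ=Q\operatorname{tr}((T_a-T_b)E)$. The resolvent identity $T_a-T_b=(b-a)T_aT_b$ now removes the denominator of $L$:

$$
\partial_EL=Q\operatorname{tr}(T_aT_bE),\qquad(\partial_a+\partial_b)L=-Q\operatorname{tr}(T_aT_b). \tag{3.2}
$$

We differentiate the first formula again and sum with (3.1). This yields

$$
\begin{aligned}
\Delta L&=Q\Big(\operatorname{tr}\big((T_a-T_b)T_aT_b\big)+(\operatorname{tr}T_a+\operatorname{tr}T_b)\operatorname{tr}(T_aT_b)\Big)\\
&=(\partial_b-\partial_a)\big(Q\operatorname{tr}(T_aT_b)\big)=(\partial_a^2-\partial_b^2)L .
\end{aligned} \tag{3.3}
$$

### 3.2 Cancellation in the Determinant

For arbitrary constants $C_{pq}$, let $F(a,b,H)=\det[C_{pq}+L(a_p,b_q,H)]$. We claim that

$$
\Delta F=\sum_{p=1}^k\big(\partial_{a_p}^2-\partial_{b_p}^2\big)F . \tag{3.4}
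$$

Expand $F$ as a sum over permutations $\pi$. In each product, every $a_p$ and every $b_q$ occurs in exactly one factor. By (3.3), the terms of $\Delta F$ in which both derivatives hit the same factor therefore add up to the right hand side of (3.4).

If the derivatives hit the factors from two rows $p\ne p'$, then (3.1) and (3.2) produce

$$
\sum_E\partial_EL(a_p,b_q)\,\partial_EL(a_{p'},b_{q'})
=\frac{\chi(b_q)\chi(b_{q'})}{\chi(a_p)\chi(a_{p'})}\operatorname{tr}\big(T_{a_p}T_{b_q}T_{a_{p'}}T_{b_{q'}}\big), \tag{3.5}
$$

with $q=\pi(p)$ and $q'=\pi(p')$. Resolvents commute, so this is symmetric in $q$ and $q'$. Exchanging these two values reverses the sign of $\pi$ and leaves the other factors alone. These terms therefore cancel in pairs, which proves (3.4).

### 3.3 Gaussian Average

Fix $H^{(0)}$, and let $\eta,\eta'$ be further independent standard Gaussian vectors in $\mathbb R^k$. For $0\le\theta\le t$, put

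$$
\Phi(\theta)=\Big\langle F\big(a+\sqrt{t-\theta}\,\eta,\;b+i\sqrt{t-\theta}\,\eta',\;H^{(0)}+\sqrt\theta\,V\big)\Big\rangle .
$$

Gaussian integration by parts and (3.4) give

$$
\Phi'(\theta)=\frac12\Big\langle\Big(\Delta-\sum_p\partial_{a_p}^2+\sum_p\partial_{b_p}^2\Big)F\Big\rangle=0 .
$$

Hence $\Phi(t)=\Phi(0)$. In $\Phi(0)$ we call the first two arguments $u$ and $iv$, and we shift $v$ to $\mathbb R^k$. By (2.5) we may also average over $H^{(0)}$. The result is

$$
\big\langle F(a,b,H)\big\rangle=\int dv\int du\;G_t(u,v|a,b)\,\big\langle F(u,iv,H^{(0)})\big\rangle . \tag{3.6}
$$

For the given $a,b$, choose the constants $C_{pq}=1/(b_q-a_p)$. The entries on the left are then $\chi(b_q)/\big(\chi(a_p)(b_q-a_p)\big)$. Taking common factors out of rows and columns turns the left hand side into $(-1)^kB_kZ_k$. This proves (2.8).

### 3.4 Correlation Functions

If $H$ has simple spectrum, the partial fraction expansion of $L$ in $a$ is

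$$
L(a,b,H)=\sum_n\frac{\ell_n(b)}{a-h_n},\qquad \ell_n(b)=\prod_{m\ne n}\frac{b-h_m}{h_n-h_m} .
$$

Take $f(x)=\exp\sum_p(i\omega_px_p-x_p^2/t)$ with $\omega\in\mathbb R^k$. Since $\ell_n(h_m)=\delta_{nm}$, linearity in the rows and Cauchy's formula give

$$
\frac1{(2\pi i)^k}\oint da\,f(a)\det[L(a_p,a_q,H)]
=\sum_{n_1,\dots,n_k}f(h_{n_1},\dots,h_{n_k})\det[\delta_{n_pn_q}] . \tag{3.7}
$$

The last determinant is one for distinct indices and zero otherwise. The right hand side is thus the sum in (2.2). By continuity, (3.7) holds for every $H$.

Average (3.7) and insert (3.6) with $C_{pq}=0$ and $b=a$, letting $u_p$ run on the same line as $a_p$. The variable $a$ now occurs only in

$$
f(a)\,G_t(u,v|a,a)=\frac1{(2\pi t)^k}\exp\sum_p\Big(-\frac{a_p^2+(u_p-a_p)^2+v_p^2}{2t}+ia_p\Big(\omega_p-\frac{v_p}t\Big)\Big). \tag{3.8}
$$

This function is entire and has Gaussian decay in all variables along the contours. We may therefore move each $a_p$ to the real axis, transferring the orientation of its line to that of $u_p$. We obtain (2.2) for our $f$, with $R_k$ given by (2.9). Since $\omega$ is arbitrary, uniqueness of the Fourier transform of finite measures proves (2.9).

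Finally, expanding the determinant in $\Lambda_k$ gives

$$
\Lambda_k(a,b)=\sum_\pi\frac{\operatorname{sgn}\pi}{\prod_p(a_p-b_{\pi(p)})}\sum_{S\subset\{1,\dots,k\}}(-1)^{|S|}Z^{(0)}_{|S|}\big(a_S,b_{\pi(S)}\big), \tag{3.9}
$$

where $Z_0^{(0)}=1$. The inner integral of (2.9) does not depend on $c$, so for almost every $v$ we may take $c<\min_q|v_q|$. A term with $p\notin S$ depends on $u_p$ only through $g_t(u_p-x_p)/(u_p-iv_{\pi(p)})$. This is holomorphic in the strip and integrates to zero. The terms with $S=\{1,\dots,k\}$ add up to $(-1)^kB_kZ_k^{(0)}$. This proves (2.10) and completes the proof of the theorem. ∎

For deterministic $H^{(0)}$, the integrations in (2.9) can be taken inside the determinant. This gives the determinantal correlations of Refs. [3, 4].

### 3.5 Unfolded Scale

Let $D=D_N>0$ be the unit of energy, in practice the mean level spacing. Put $x=D\xi$ and $t=D^2\tau$, with $\tau=\lambda^2/2>0$ fixed. The theorem applied to $H/D$ expresses $D^kR_k$ through the functions $Z_m^{(0)}(Da,Db)$. Ref. [1] takes the limit $N\to\infty$ under the integral formally. The following condition justifies this step.

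**Condition (U).** For each $m\le k$, the function $Z_m^{(0)}(Da,Db)$ converges locally uniformly to a limit $z_m(a,b)$. For each $\delta>0$ there is a constant $C$, independent of $N$, such that

$$
|Z_m^{(0)}(Da,Db)|\le e^{C(1+|a|+|b|)}\quad\text{whenever } |\operatorname{Im}a_p|\ge\delta(1+|a_p|+|b|)\text{ for all }p. \tag{3.10}
$$

Under (U), the limit $X_k(\xi,\lambda)=\lim_{N\to\infty}D^kR_k(D\xi,D^2\tau)$ exists and equals

$$
X_k(\xi,\lambda)=\frac{(-1)^k}{(2\pi i)^k}\int dv\oint du\;G_\tau(u,v|\xi,\xi)\,B_k(u,iv)\,z_k(u,iv). \tag{3.11}
$$

Here the two lines of each contour are opened to $\operatorname{Im}u=\pm\varepsilon(1+|\operatorname{Re}u|)$, with any $0<\varepsilon<\min(1/2,|v_1|,\dots,|v_k|)$. This is [1, (3.35)] for the level correlations.

To prove it, note first that the rescaled $\Lambda_k$ also converges locally uniformly and obeys (3.10). Where all $|a_p-b_q|\ge1$, this follows from (3.9). Elsewhere it follows from the maximum principle in each $b_q$. Indeed, one of the circles around $b_q$ with radii $1,3,\dots,2k+1$ keeps distance at least one from all $a_p$.

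At finite $N$ and fixed $v$, deform the contours in (2.9) to $\operatorname{Im}u_p=\pm\delta(1+|\operatorname{Re}u_p|+|v|)$. For small $\delta$, the kernel $G_\tau$ retains Gaussian decay in $(\operatorname{Re}u,v)$, while $\Lambda_k$ grows at most exponentially. Dominated convergence applies. In the limit, (3.10) allows us to lower the contours, for fixed $v$, to those of (3.11). The terms with $p\notin S$ then vanish as in Section 3.4.

### 3.6 Two Level Function

Suppose that (U) holds for $k=2$ and that $z_2$ is unchanged when all four arguments are shifted by the same real number. Let $z^{\sigma_1\sigma_2}(s,y)$ be the value at

$$
a=(s/2,-s/2),\qquad b=(iy/2,-iy/2) \tag{3.12}
$$

of the branch of $z_2$ with $\operatorname{sgn}\operatorname{Im}a_p=\sigma_p$. For equal signs, this branch continues to an entire function. Put $\Im z_2=\frac14(z^{+-}+z^{-+}-z^{++}-z^{--})$.

The mean value property removes two integrations, as shown in the Appendix. With $r=\xi_1-\xi_2$, the outcome is

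$$
X_2(r,\lambda)=-\frac8{\pi^3\lambda^2}\int_{\mathbb R}dy\int ds\;e^{-(s^2+y^2)/2\lambda^2}\sinh\frac{rs}{\lambda^2}\,\sin\frac{ry}{\lambda^2}\;\frac{sy}{(s^2+y^2)^2}\,\Im z_2 . \tag{3.13}
$$

The four terms are integrated over $s$ and added before the $y$ integration. For equal signs, $s$ is real. For opposite signs, it runs along $\operatorname{Im}s=\sigma_1\varepsilon(1+|\operatorname{Re}s|)$ with $0<\varepsilon<\min(1/2,|y|)$. This is [1, (3.42)], except that the preprint has the opposite overall sign. Our sign is checked in Section 5.2.

## 4 Diffusion in the Three Symmetry Classes

We state the equation in Section 4.1 and verify it in Section 4.2. Its operator is of deformed Calogero–Moser type. The same exponents and closely related equations occur in the work of Desrosiers and Liu [13] and of Bourgade and Huang [14].

### 4.1 The Equation

Let $H^{(0)}$ and $V$ in (2.1) both be real symmetric, complex Hermitian or quaternion self-dual, for $\beta=1,2,4$ respectively. The matrix $V$ is standard Gaussian for the squared norm $\sum_{n,m}|V_{nm}|^2$. Put $\chi(z)=\prod_n(z-h_n)$, counting Kramers pairs once, and

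$$
P=\prod_j\chi(z_j)^{e_j},\qquad\mathcal B=\prod_{j<l}(z_j-z_l)^{4e_je_l/\beta},\qquad e_j\in\{1,-\beta/2\},\qquad\sum_je_j=0 .
$$

The $z_j$ are distinct, and those with negative exponent are not real. Powers of $\chi$ are taken factor by factor on the principal branch. For every initial ensemble and $t>0$,

$$
\frac{\partial}{\partial t}\langle P\rangle=-\frac\beta4\sum_j\frac1{e_j\mathcal B}\,\frac\partial{\partial z_j}\,\mathcal B\,\frac\partial{\partial z_j}\langle P\rangle . \tag{4.1}
$$

The generating functions of Ref. [1] have $(2k,k)$, $(k,k)$ and $(k,2k)$ factors in the denominator and numerator for $\beta=1,2,4$. The weight $\mathcal B$ is then the Berezinian [1, (4.18)], or $B_k^2$ for $\beta=2$, up to a locally constant factor. With the numerator variables written as $ir$, equation (4.1) is the diffusion equation [1, (4.19)]. For $\beta\ne2$, the scalar product there must be read with the weights $1/|e_j|$. The equation keeps its form under the unfolding $z\to Dz$, $t\to D^2t$.

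### 4.2 Verification

Let $\Delta$ be the Laplacian of the matrix space. By invariance, it suffices to compute at a diagonal $H$. An increment $X$ changes $\log\chi(z)$ by

$$
-\sum_n\frac{X_{nn}}{z-h_n}-\frac12\sum_{n,m}\frac{|X_{nm}|^2}{(z-h_n)(z-h_m)}+O(X^3).
$$

Put $\kappa=\beta/2$, $\psi=\chi'/\chi$ and $\psi_j=\psi(z_j)$. The sum of $|E_{nm}|^2$ over an orthonormal basis is $1$ for $n=m$ and $\kappa$ otherwise. Hence

$$
\Delta\log\chi=-\kappa\psi^2+(1-\kappa)\psi',\qquad
\nabla\log\chi(z_j)\cdot\nabla\log\chi(z_l)=-\frac{\psi_j-\psi_l}{z_j-z_l},
$$

where the last expression means $-\psi_j'$ for $j=l$. Both allowed exponents satisfy $(1-\kappa)e-e^2=-\kappa$. Therefore

$$
\frac{\Delta P}P=-\kappa\sum_j\big(e_j\psi_j^2+\psi_j'\big)-2\sum_{j\ne l}\frac{e_je_l\,\psi_j}{z_j-z_l}
=-\frac\kappa P\sum_j\frac1{e_j\mathcal B}\,\partial_{z_j}\big(\mathcal B\,\partial_{z_j}P\big).
$$

For fixed $H^{(0)}$, Gaussian integration by parts gives $\partial_t\langle P\rangle=\frac12\langle\Delta P\rangle$, which is (4.1). Since $\sum_je_j=0$, the function $P$ is bounded in $H$, locally uniformly in the $z_j$. By Cauchy's estimates, so are its $z$ derivatives. We may thus average over $H^{(0)}$.

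## 5 Poisson Initial Condition

Condition (U) is verified for all $k$ in Section 5.1. The two level function is evaluated in Section 5.2.

### 5.1 Correlations of Every Order

Let $H^{(0)}/D$ be diagonal, with independent entries of probability density $\rho_N/N$. We assume that $\rho_N$ is even, is bounded by a constant $M$ independent of $N$, and tends to one pointwise. This covers the semicircular density. It also covers entries of $H^{(0)}$ with a fixed even, bounded, continuous density $p$ such that $p(0)>0$, if $D=1/(Np(0))$.

As in Ref. [1], independence and partial fractions give $Z_k^{(0)}(Da,Db)=(1+w_N/N)^N$, where, for distinct $a_p$,

$$
w_N=\int\rho_N(h)\Big(\prod_p\frac{b_p-h}{a_p-h}-1\Big)dh=\sum_pc_p\,m_N(a_p),\qquad
c_p=\frac{\prod_q(b_q-a_p)}{\prod_{q\ne p}(a_q-a_p)} . \tag{5.1}
$$

By evenness and dominated convergence,

$$
m_N(a)=\int\frac{\rho_N(h)\,dh}{a-h}=\int\frac{a\,\rho_N(h)\,dh}{a^2-h^2}\longrightarrow-i\pi\operatorname{sgn}\operatorname{Im}a .
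$$

Since $\int|a\pm h|^{-2}dh=\pi/|\operatorname{Im}a|$, the Cauchy–Schwarz inequality also gives $|m_N(a)|\le\pi M|a|/|\operatorname{Im}a|$.

To check (3.10), put $d_p=b_p-a_p$ and expand the product in (5.1) as $\prod_p\big(1+d_p/(a_p-h)\big)$. In the region of (3.10) we have

$$
|m_N(a_p)|\le\frac{\pi M}\delta,\qquad\Big|\frac{d_p}{a_p-h}\Big|\le\frac1\delta,\qquad\int\Big|\frac{d_p}{a_p-h}\Big|^2dh\le\frac{\pi|d_p|}\delta .
$$

The first bound controls the linear terms. In every higher term, we use Cauchy–Schwarz and the third bound for two factors, and the second bound for the rest. Thus $|w_N|\le C(|a|+|b|)$, and (3.10) follows from $|1+w_N/N|^N\le e^{|w_N|}$. This bound also makes the convergence locally uniform, by Vitali's theorem. Hence (U) holds for every $k$, with

$$
z_k(a,b)=\exp\Big(-i\pi\sum_p\sigma_pc_p\Big),\qquad\sigma_p=\operatorname{sgn}\operatorname{Im}a_p . \tag{5.2}
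$$

Inserting this into (3.11) proves [1, (5.20)] for all $k$.

### 5.2 Double Integral

The limit (5.2) is translation invariant. At the point (3.12) it gives

$$
z^{++}=z^{--}=1,\qquad z^{+-}=e^{\zeta},\qquad z^{-+}=e^{-\zeta},\qquad\zeta=\frac{i\pi(s^2+y^2)}{2s},
$$

in agreement with [1, (5.22)]. Write $e^\zeta=1+\zeta+\zeta^2\varphi(\zeta)$, where

$$
\varphi(\zeta)=\int_0^1(1-\theta)e^{\theta\zeta}\,d\theta .
$$

In (3.13), the contributions of $1$ and $\pm\zeta$ are regular at $s=0$. They can be moved to the real axis, where they cancel among the four terms. The two remainders are equal under $s\to-s$. They have no poles at $s=\pm iy$, so the path can be moved to a horizontal line. We arrive at

$$
X_2(r,\lambda)=\frac1{\pi\lambda^2}\int_{\mathbb R}dy\int_{\mathbb R+ic}ds\;e^{-(s^2+y^2)/2\lambda^2}\,\frac ys\,\sinh\frac{rs}{\lambda^2}\,\sin\frac{ry}{\lambda^2}\;\varphi\Big(\frac{i\pi(s^2+y^2)}{2s}\Big) \tag{5.3}
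$$

for all $\lambda>0$. Because $\operatorname{Re}\zeta\le\pi y^2/(2\operatorname{Im}s)$, this integral converges absolutely if $c>\pi\lambda^2$.

As a check, let $\lambda\to0$ with $\nu=r/\lambda$ fixed. Take $c=\lambda$ and rescale $s$ and $y$ by $\lambda$. Then $\varphi\to1/2$, the integral factorizes, and

$$
X_2\longrightarrow\nu\,e^{-\nu^2/2}\int_0^\nu e^{\mu^2/2}\,d\mu .
$$

This is the perturbative result of Leyvraz and Seligman [15], see also [1, (5.30)]. It confirms the sign in (3.13).

## 6 Summary and Discussion

Guhr's representation was proved for every initial ensemble and all $N$ and $k$. The one structural fact needed is the factorization (3.2) of the gradient. It gives the flat equation (3.4), after which Gaussian integration by parts and Cauchy's formula suffice. The subtraction of one in (2.4) removes the pole at $a=b$ from the start, so the boundary terms need no separate analysis.

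The passage to infinitely many levels was made under Condition (U), which we verified for the Poisson ensembles of Section 5.1. For other initial ensembles it has to be checked separately. We have not revisited the side results of Ref. [1], such as the Pastur equation, the stationary equations, or the rewriting of the Poisson double integral in terms of Bessel functions.

## Appendix: Reduction to a Double Integral

We prove (3.13). The use of the mean value property follows Ref. [1]. In (2.9) for $k=2$, on the unfolded scale, put

$$
A=u_1+u_2,\quad s=u_1-u_2,\quad W=v_1+v_2,\quad y=v_1-v_2,\quad w=A-iW .
$$

With $g=g_{\lambda^2}$, the Gaussian weight becomes

$$
g(A)\,g(W)\,e^{(\xi_1+\xi_2)w/\lambda^2}\,g(s-r)\,g(y+ir)\,dA\,dW\,ds\,dy .
$$

The contour has four components, which carry the factors $\sigma_1\sigma_2/(2\pi i)^2$ when all lines run from left to right. On each we take $N\to\infty$ by dominated convergence, with a small $\delta$ as in Section 3.5.

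*Opposite signs.* Here $A$ is real. Before taking the limit, move $s$ to
$$\operatorname{Im}s=\sigma_1\delta(1+|\operatorname{Re}s|+|w|+|y|).$$
Translation by $-A/2$ shows that the limit of $\Lambda_2$ depends on $A$ and $W$ only through $w$, and that it is entire in $w$. The path and the weight $g(A)g(W)$ do not depend on $\arg w$. Averaging over this angle therefore sets $w=0$ in the remaining factors. By Cauchy's theorem, the $s$ integral is then independent of $|w|$, and $g(A)g(W)$ integrates to one.

*Equal signs.* Here $s$ is real. Before taking the limit, move $A$ to
$$\operatorname{Im}A=\sigma_1\delta(1+|\operatorname{Re}A|+|W|+|s|+|y|).$$
By holomorphy, translation invariance extends to complex shifts that keep the $a_p$ in their half plane. A shift by $2i\sigma_1(1+|a|+|b|)$ takes any point into one fixed region of the form (3.10). Hence the limit of $\Lambda_2$ continues to an entire function of $(w,s,y)$ of exponential type. The same argument continues $z_2$ for equal signs, and each of the two branches of $z_1$. We can now move $A$ to the real axis and average over $\arg w$, which again sets $w=0$.

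On all four components, the limit of $\Lambda_2$ is thus evaluated at (3.12). For $y\ne0$, take the paths described below (3.13) and insert (3.9). A term with $S\ne\{1,2\}$ contains at most one factor $z_1$ and has poles only at $s=\pm iy$. Its path can be moved to the real axis. It is then independent of at least one $\sigma_p$ and drops out of the signed sum. What remains is $B_2z_2$, with $B_2=-16isy/(s^2+y^2)^2$. Therefore

$$
X_2(r,\lambda)=\frac1{\pi^2}\int dy\int ds\;g(s-r)\,g(y+ir)\,\frac{-16\,isy}{(s^2+y^2)^2}\,\Im z_2 .
$$

Since $z_2$ is symmetric in $a_1,a_2$ and in $b_1,b_2$, the combination $\Im z_2$, together with its paths, is even in $s$ and in $y$. Only the part of $e^{r(s-iy)/\lambda^2}$ that is odd in both variables contributes. This part is $-i\sinh(rs/\lambda^2)\sin(ry/\lambda^2)$, which gives (3.13).
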